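# Sparse Fourier Transforms over Large Prime Alphabets from $\Theta(S+n\log S)$ Noiseless Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $q$-ary sequences with few nonzero Fourier coefficients can be learned from few evaluations. For sequences of length $n$ and a random support of size $S$, the $q$-SFT algorithm uses $O(Sn)$ noiseless samples. But must sparsity and length multiply? We show that they need not when the alphabet is a large prime. Fix $\epsilon>0$ and let $q$ be a sufficiently large prime. For every $n$ and $2\le S\le q^{1/2-\epsilon}$, the smallest set of points that determines all $S$-sparse functions, with arbitrary supports and complex coefficients, has size $\Theta(S+n\log S)$. If also $S\to\infty$, $S=q^{o(1)}$ and $S=o(n\log S)$, this size is $(1+o(1))n\log_2S$. For larger sparsity $q^a\le S\le q^{a+1/2-\epsilon}$ with an integer $a<n$, a non-adaptive algorithm recovers any given $S$-sparse function with probability $9/10$ from $O(S+nq^a\log q)$ samples, and $\Omega(S+(n-a)q^a)$ are necessary. These results concern sample complexity only: the samples are exact, and our decoders use exhaustive search.

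## I. Introduction

Functions of $q$-ary sequences model systems whose inputs are lists of categorical choices. Any such function $f:\mathbb Z_q^n\to\mathbb C$ has a Fourier expansion

$$
f[\mathbf m]=\sum_{\mathbf k\in\mathbb Z_q^n}F[\mathbf k]\,\omega^{\langle\mathbf m,\mathbf k\rangle},\qquad \omega=e^{2\pi j/q}. \tag{1}
$$

We call $f$ *$S$-sparse* if at most $S$ of its $N=q^n$ coefficients are nonzero. Erginbas, Kang, Aghazadeh and Ramchandran [1] introduced $q$-SFT, which computes a sparse transform with random support from $O(Sn)$ noiseless samples. It spreads the coefficients over $O(S)$ bins and spends one sample per bin on each of the $n$ symbols of $\mathbf k$.

The product $Sn$ looks unavoidable. The support consists of $Sn$ symbols, and if the frequencies were real vectors, counting parameters would force this many samples. A lower bound of this order also holds on $\mathbb Z_q^n$ for arbitrary supports when $q$ is even and $S\le2^{n/2}$.

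Large prime alphabets behave differently. For $n=1$, Chebotarev's theorem implies that any $2S$ points determine an $S$-sparse function [2]. We prove that, for $S\le q^{1/2-\epsilon}$, each further coordinate costs only $\Theta(\log S)$ samples. Thus $O(S+n\log S)$ random rows of the Fourier matrix of $\mathbb Z_q^n$ already make every $2S$ columns linearly independent. A product of $\log_2(2S)$ binomials shows that the logarithm is necessary.

Such sets of points can also serve as the offsets of $q$-SFT, so that each bin resolves many coefficients at once. This carries the saving over to the regime $S=q^{\delta n}$ of [1], provided that the fractional part of $\delta n$ is at most $1/2-\epsilon$. There, up to a factor $\log q$, the length $n$ multiplies only the largest power of $q$ that does not exceed $S$.

### A. Contribution

All of our results assume exact samples. The upper bounds require $q$ to be a prime that is large in terms of $\epsilon$, with no condition relating $q$ to $n$.

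- For $2\le S\le q^{1/2-\epsilon}$, we show that $\Theta(S+n\log S)$ points are necessary and sufficient to determine all $S$-sparse functions. The leading constant is also determined when $S\to\infty$, $S=q^{o(1)}$ and $S=o(n\log S)$.
- For $q^a\le S\le q^{a+1/2-\epsilon}$, we give a randomized algorithm with sample complexity $O(S+nq^a\log q)$. For arbitrary supports, this is optimal within a factor $O(\log q)$ when $a\le\delta n$ for a fixed $\delta<1$.
- As a tool, we prove a refined uncertainty principle. If $q$ is prime and $\binom s2\le q-2$, the zeros of a nonzero $s$-sparse function that lie on no vanishing affine subspace of codimension below $h$ have density at most $\big(\binom s2/q\big)^h$.

### B. Related Work

Subsampling and peeling were developed for $q=2$ in [3], [4], and extended to general and mixed alphabets in [1], [5]. These works assume a random support. For arbitrary supports and $q=2$, $O(Sn)$ samples suffice [6]. Cheraghchi and Lyu [7] obtain robust recovery from $O(S\log S\log N)$ samples when $q$ is a power of a fixed base. For a single set that serves all functions, the restricted isometry property gives $O(S\log^2S\log N)$ points [8], and Morotti [9] gives explicit sets for prime $q$. Unlike ours, these results come with faster decoders, and several tolerate noise. To our knowledge, no earlier bound for arbitrary spectra on $\mathbb Z_q^n$ is below the order $Sn$ in our range of parameters. Ben-Or and Tiwari [10] interpolate sparse polynomials from $2S$ evaluations, but their points are not roots of unity. For continuous frequencies, Cuyt and Lee [11] use $(n+1)S$ samples.

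Uncertainty principles in higher dimensions appear in [12], [13], and [14] bounds the zeros of a function on $\mathbb Z_q^2$ whose frequencies lie on a parabola. Evertse [15] bounds the number of nondegenerate solutions of a linear equation in arbitrary roots of unity. That bound is superexponential in the number of terms, which is too large for our purpose.

Several of our ingredients are borrowed. Reduction modulo $1-\omega$ comes from proofs of Chebotarev's theorem [16], and Wronskians are the standard tool for vanishing sums in function fields [17]. We use the discrete Brascamp–Lieb inequality [18] in its entropy form, following its application to list recovery by Brakensiek, Chen, Dhar and Zhang [19]. Their result for random linear codes needs an alphabet exponential in the list size, and a different counting argument is needed here to reach $q\approx S^2$. Our lower bounds adapt known examples: products of binomials [20] and indicators of subspaces [21].

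## II. Problem Statement

We use the noiseless form of the oracle in [1]:

$$
\mathrm{Oracle}:\ \mathbf m\longrightarrow f[\mathbf m].
$$

The sample complexity of an algorithm is the largest number of calls that it makes. The support and values of $F$ are arbitrary.

A set $\mathcal D\subseteq\mathbb Z_q^n$ is *$S$-determining* if any two $S$-sparse functions that agree on $\mathcal D$ are equal. Equivalently, no nonzero $2S$-sparse function vanishes on $\mathcal D$. Let $P^*(q,n,S)$ be the least size of such a set. Our main upper bound needs the following condition.

**Assumption 1.** For a given $\epsilon\in(0,1)$:

1. The alphabet size $q$ is a prime with $q^{\epsilon/4}\ge1000(\log_2q)^2$.
2. The sparsity satisfies $S\ge2$ and $\theta:=1-2\log_qS-\epsilon>0$.

The first part holds for all sufficiently large primes. If $2\le S\le q^{1/2-\epsilon}$, the second holds with $\theta\ge\epsilon$. Together they imply $2S^2\le q-2$.

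## III. Lower Bounds

The binomial $\omega^{\langle\mathbf m,\mathbf k\rangle}-\omega^\gamma$ vanishes on an affine hyperplane, which can be passed through any $n$ points. Doubling the sparsity therefore defeats $n$ more samples.

**Proposition 1 (Deterministic Lower Bound).** *If $q$ is prime and $2\le S\le q/2$, then*

$$
P^*(q,n,S)\ge\max\{2S,\ n\lfloor\log_2 2S\rfloor+1\}.
$$

*A deterministic adaptive algorithm that recovers all $S$-sparse functions needs at least $\max\{S,\ n\lfloor\log_2S\rfloor+1\}$ samples.*

For randomized algorithms, the obstruction comes from subgroups. It depends on which subgroup orders are available below $S$.

**Proposition 2 (Randomized Lower Bound).** *Let $q\ge2$ be any integer, let $p$ be a prime factor of $q$, let $1\le S\le N$, and put $a=\lfloor\log_pS\rfloor$. Any algorithm, even an adaptive one, that recovers each $S$-sparse function with probability at least $2/3$ needs at least $\max\{S,\ (n-a)p^a/5\}$ samples.*

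*Proofs.* See Appendix A. ∎

For even $q$, Proposition 2 gives the bound $S(n-\log_2S)/10$. For a large prime $q$, it leaves a gap below $Sn$ between consecutive powers of $q$. The next two sections exploit this gap.

## IV. Sampling: Small Sparsity

### A. Zeros of Sparse Functions

A sparse function can vanish at a random point with probability $1/q$ or more, and there are roughly $q^{2Sn}$ supports to exclude. A direct union bound therefore cannot improve on $Sn$. We do better by distinguishing common zeros from rare ones.

Let $f\ne0$. The *height* of a zero $\mathbf m$ of $f$ is the least codimension of an affine subspace that contains $\mathbf m$ and on which $f$ vanishes identically. It lies between $1$ and $n$. Let $Z_h(f)$ be the set of zeros of height at least $h$.

**Theorem 1 (Zeros of Large Height).** *Let $q$ be prime, let $s\ge2$, and suppose that $L:=\binom s2\le q-2$. Every nonzero $s$-sparse function $f$ on $\mathbb Z_q^n$ satisfies*

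$$
|Z_h(f)|\le L^hq^{\,n-h}\qquad\text{for all integers }h\ge0.
$$

*Proof.* See Appendix B. ∎

### B. Random Sampling

Suppose that some sparse function vanishes on too many points of a random set, and let $g$ be a sparsest such function. Let $\Sigma$ be the total height of these zeros. By Theorem 1, they have probability at most $(L/q)^\Sigma$ for a fixed $g$.

By minimality, each proper partial sum of $g$ vanishes at fewer of the points. We show that this forces the support of $g$ to have a description of at most about $(\theta+\epsilon/2)\Sigma$ symbols. Hence a complicated support can only occur together with very unlikely zeros, and a union bound over each value of $\Sigma$ succeeds.

**Theorem 2 (Random Sampling Performance).** *Under Assumption 1, for any $n\ge1$, let*

$$
P=\left\lceil\frac{n\log_2(2S)}{\theta}+\frac{128S}{\epsilon}\right\rceil .
$$

*Then $P$ independent uniform points of $\mathbb Z_q^n$ form an $S$-determining set with probability at least $1-q^{-8S}$.*

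*Proof.* See Appendix C. ∎

**Corollary 1 (Optimal Sample Complexity).** *Fix $\epsilon\in(0,1/2)$. For all sufficiently large primes $q$, all $n$, and $2\le S\le q^{1/2-\epsilon}$,*

$$
P^*(q,n,S)=\Theta(S+n\log S),
$$

*with constants depending only on $\epsilon$. Along any sequence with $q$ prime, $S\to\infty$, $S=q^{o(1)}$ and $S=o(n\log S)$,*

$$
P^*(q,n,S)=(1+o(1))\,n\log_2S.
$$

*Proof.* Combine Proposition 1 and Theorem 2. In the second case, $\theta\to1-\epsilon$ for every fixed $\epsilon$, and $\epsilon$ can be arbitrarily small. ∎

The saving also applies to the bounded degree problem of [1], where each frequency has at most $t$ nonzero symbols. Let $n\ge2$ and $1\le t\le n$. By [1, Proposition 1], for prime $q$ there is a matrix $\mathbf D$ with $2t\lceil\log_qn\rceil$ rows such that $\mathbf k\mapsto\mathbf{Dk}$ is injective on these frequencies. Apply Corollary 1 to $\mathbf y\mapsto f[\mathbf D^{\mathrm T}\mathbf y]$. Under the same conditions on $q$ and $S$, it follows that $O(S+t\lceil\log_qn\rceil\log S)$ points suffice.

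## V. Algorithm: Large Sparsity

We now let $q^a\le S\le q^{a+1/2-\epsilon}$ for an integer $a\ge0$. Algorithm 1 keeps the subsampling of $q$-SFT, and changes the offsets and the bin detection.

### A. Subsampling and Aliasing

We use groups $c=0,\dots,C$, where $C=\lceil\frac a2\log_2q\rceil$. Group $c$ has $B_c=q^{b_c}$ bins, where $b_c=\lceil a-c\log_q2\rceil$, and an independent uniform matrix $\mathbf M_c\in\mathbb Z_q^{n\times b_c}$. As in [1], orthogonality of characters gives, for each offset $\mathbf d$,

$$
U_{c,\mathbf d}[\mathbf j]:=\frac1{B_c}\sum_{\boldsymbol\ell\in\mathbb Z_q^{b_c}}f[\mathbf M_c\boldsymbol\ell+\mathbf d]\,\omega^{-\langle\mathbf j,\boldsymbol\ell\rangle}
=\sum_{\mathbf k:\ \mathbf M_c^{\mathrm T}\mathbf k=\mathbf j}F[\mathbf k]\,\omega^{\langle\mathbf d,\mathbf k\rangle}. \tag{2}
$$

### B. Bin Detection

As a function of $\mathbf d$, the right side of (2) has one Fourier coefficient for each frequency in the bin. If the offsets form an $s_c$-determining set $\mathcal D_c$, then every bin with at most $s_c$ frequencies can be decoded.

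For group $0$, we set $s_0=\lceil400^2S/q^a\rceil$ and take $\mathcal D_0$ from Corollary 1. The other groups only detect singletons, with $s_c=1$ and $\mathcal D_c=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_n\}$.

### C. Peeling Decoder

An overloaded bin may be decoded incorrectly. We leave such errors in the residual $F-\widehat F$, where later groups remove them.

> **Algorithm 1**
>
> 1. Set $\widehat F\gets0$. Compute $U_{c,\mathbf d}[\mathbf j]$ for all $c$, $\mathbf d\in\mathcal D_c$ and $\mathbf j$.
> 2. For $c=0,\dots,C$:
>    - Subtract the contribution of $\widehat F$ from the observations of group $c$.
>    - For each bin, search for an $s_c$-sparse function that agrees with its observations on $\mathcal D_c$. If one exists, add its coefficients to $\widehat F$.
> 3. Output $\widehat F$.

**Theorem 3 (Peeling Decoder Performance).** *Fix $\epsilon\in(0,1/2)$, let $q$ be a sufficiently large prime, and let $q^a\le S\le q^{a+1/2-\epsilon}$ for an integer $0\le a<n$. For every $S$-sparse $f$, Algorithm 1 outputs $F$ with probability at least $9/10$. It uses $O(S+nq^a\log q)$ non-adaptive samples, with a constant depending only on $\epsilon$.*

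*Proof.* See Appendix D. ∎

At the top of this range, the bound is $O(S+Sn\log q/q^{1/2-\epsilon})$. By Proposition 2, the bound of Theorem 3 is within a factor $O(\log q)$ of optimal whenever $a\le\delta n$ for a fixed $\delta<1$.

## VI. Conclusion and Future Work

For large prime alphabets and $2\le S\le q^{1/2-\epsilon}$, the number of noiseless samples that determines all $S$-sparse functions is $\Theta(S+n\log S)$. We do not know whether this persists up to $S=q^{1-\epsilon}$. The exponent $1/2$ comes from the constant $\binom s2$ in Theorem 1, and a constant linear in $s$ would extend the proof to that range. Explicit determining sets and efficient decoders also remain open. Finally, our lower bounds use structured supports, so they do not settle the random support model of [1].

## Appendix

### A. Proof of Propositions 1 and 2

*Proposition 1.* Let $2\le s\le q$. By linear algebra, some nonzero $s$-sparse function vanishes on any given $s-1$ points.

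Now let $r=\lfloor\log_2s\rfloor$. Any $nr$ points are covered by $r$ affine hyperplanes $\langle\mathbf m,\mathbf k_i\rangle=\gamma_i$ with $\mathbf k_i\ne\mathbf 0$. The function

$$
\prod_{i=1}^r\big(\omega^{\langle\mathbf m,\mathbf k_i\rangle}-\omega^{\gamma_i}\big)
$$

is $2^r$-sparse and vanishes on these points. It is nonzero because $r<q$ hyperplanes cannot cover $\mathbb Z_q^n$.

Taking $s=2S$ proves the first claim. For the second, take $s=S$ and apply the same constructions to the points queried on input $f=0$. ∎

*Proposition 2.* Let $T$ be the sample complexity. For any distribution on inputs, we can fix the randomness of the algorithm so that its average success probability is at least $2/3$. We use three distributions.

First, place independent complex Gaussian coefficients on $S$ fixed frequencies. After fewer than $S$ queries, their conditional distribution is Gaussian on an affine space of positive dimension. Exact recovery then has probability zero, so $T\ge S$.

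Second, take a uniform character. Each answer has $q$ possible values, so the success probability is at most $q^{T-n}$. Hence $T\ge n$.

Third, suppose that $d=n-a\ge1$. Choose a uniform $d$-dimensional subspace $V\subseteq\mathbb Z_p^n$, and let $f[\mathbf m]$ indicate whether $\mathbf m\bmod p\in V$. This function has $p^a\le S$ coefficients, and there are at least $p^{ad}$ choices of $V$.

Mark a query if its answer is $1$ and its reduction modulo $p$ is outside the span of the earlier marked queries. At most $d$ queries are marked. An unmarked query has answer $1$ exactly when it lies in that span, so the positions of the marks determine the whole run. The algorithm therefore has at most $\sum_{i\le d}\binom Ti\le(eT/d)^d$ possible outputs. Thus $(eT/(dp^a))^d\ge2/3$, which gives $T\ge dp^a/5$. ∎

### B. Proof of Theorem 1

Let $\Bbbk$ be the algebraic closure of $\mathbb Z_q$. We use the following form of Bézout's inequality [22]. If a polynomial of degree at most $L$ does not vanish identically on an irreducible variety $Y\subseteq\Bbbk^n$, then the components of its zero set on $Y$ have dimension $\dim Y-1$ and total degree at most $L\deg Y$. Slicing by the $q$ values of a nonconstant coordinate and inducting gives

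$$
|Y\cap\mathbb Z_q^n|\le\deg(Y)\,q^{\dim Y}. \tag{3}
$$

For $u$ in a field of characteristic $q$, define

$$
E(u)=\sum_{i=0}^{q-1}\frac{\lambda^iu^i}{i!},
$$

so that $E(u+v)\equiv E(u)E(v)\pmod{\lambda^q}$. The minimal polynomial of $\omega$ is congruent to $(X-1)^{q-1}$ modulo $q$, and $L+1\le q-1$. Hence there is a ring homomorphism

$$
\psi:\mathbb Z[\omega]\to\mathbb Z_q[\lambda]/(\lambda^{L+1}),\qquad\psi(\omega^y)=E(y).
$$

The constant term of $\psi(b)$ is zero exactly when $1-\omega$ divides $b$.

We show by induction on $h$ that $Z_h(f)$ is covered by irreducible varieties of codimension $h$ and total degree at most $L^h$. The theorem then follows from (3). For $h=0$, take $\Bbbk^n$.

Let $Y$ belong to the cover of $Z_h(f)$. Discard $Y$ if it contains no point of $Z_{h+1}(f)$. Otherwise, fix such a point $\mathbf m_0$. By Bézout's inequality, it suffices to find a polynomial of degree at most $L$ that vanishes at all zeros of $f$ in $Y$, but not on all of $Y$.

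Call two frequencies $\mathbf k,\mathbf k'$ of $f$ equivalent if $\langle\mathbf x,\mathbf k-\mathbf k'\rangle$ is constant for $\mathbf x\in Y$. Put

$$
W=\{\mathbf m\in\mathbb Z_q^n:\ \langle\mathbf m-\mathbf m_0,\mathbf k-\mathbf k'\rangle=0\text{ for all equivalent }\mathbf k,\mathbf k'\}.
$$

The same equations hold on $Y$. Hence $W$ contains $Y\cap\mathbb Z_q^n$ and has codimension at most $h$. Since $\mathbf m_0$ has height greater than $h$, the restriction of $f$ to $W$ is nonzero. Choosing one frequency $\mathbf k_\alpha$ from each class, we can write this restriction as $\sum_\alpha b_\alpha\omega^{\langle\mathbf m,\mathbf k_\alpha\rangle}$, with some $b_\alpha\ne0$.

Apply to the $b_\alpha$ a $\mathbb Q(\omega)$-linear map into $\mathbb Q(\omega)$ that does not annihilate all of them. Then clear denominators and divide by the largest common power of $1-\omega$. This gives $b'_\alpha\in\mathbb Z[\omega]$, not all divisible by $1-\omega$, such that $\sum_\alpha b'_\alpha\omega^{\langle\mathbf m,\mathbf k_\alpha\rangle}=0$ at every zero of $f$ in $W$. Expand

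$$
\sum_\alpha\psi(b'_\alpha)E(\langle\mathbf x,\mathbf k_\alpha\rangle)\equiv\sum_{i=0}^LQ_i(\mathbf x)\lambda^i\pmod{\lambda^{L+1}}.
$$

Each $Q_i$ has degree at most $L$ and vanishes at every zero of $f$ in $W$.

Suppose that all $Q_i$ vanish on $Y$. The functions $\langle\mathbf x,\mathbf k_\alpha\rangle$ have nonconstant differences on $Y$. Lemma 1 below, applied in the function field of $Y$ with $J=L+1$, then shows that every $\psi(b'_\alpha)$ has constant term zero. This is a contradiction, so some $Q_i$ is the required polynomial. ∎

**Lemma 1.** *Let $\mathbb K$ be a finitely generated field extension of $\Bbbk$. Let $u_1,\dots,u_s\in\mathbb K$ satisfy $u_i-u_j\notin\Bbbk$ for $i\ne j$, let $c_1,\dots,c_s\in\Bbbk[\lambda]$, and let $\binom s2<J\le q$. If $\sum_jc_jE(u_j)\equiv0\pmod{\lambda^J}$, then $\lambda^{J-\binom s2}$ divides every $c_j$.*

*Proof.* We induct on $s$. The case $s=1$ holds because $E(u_1)$ is invertible modulo $\lambda^J$. For $s\ge2$, multiply by $E(-u_1)$ to assume that $u_1=0$.

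An element $u\in\mathbb K\setminus\Bbbk$ is not a $q^i$-th power for all $i$. Indeed, $u^{1/q^i}$ has degree $q^i$ over $\Bbbk(u)$, whereas the algebraic closure of $\Bbbk(u)$ in $\mathbb K$ is a finite extension. Replace $\mathbb K$ by its subfield of $q^i$-th powers, for the largest $i$ such that this subfield contains all $u_j$. Now some $u_j$ is not a $q$-th power, so there is a derivation $\partial$ of $\mathbb K$ with $\partial u_j\ne0$ [23, Ch. VIII, §5]. It annihilates $\Bbbk$, whose elements are $q$-th powers. Extend it by $\partial\lambda=0$, so that

$$
\partial E(u)\equiv\lambda(\partial u)E(u)\pmod{\lambda^J}.
$$

Group the indices by the value of $\partial u_j$. There are $v\ge2$ groups, because $\partial u_1=0$. For a group $\alpha$ of size $s_\alpha$, let $w_\alpha$ be one of its elements $u_j$, and put

$$
G_\alpha=\sum_{j\in\alpha}c_jE(u_j-w_\alpha).
$$

Then $\partial G_\alpha=0$. Applying $\partial^i$ to the given congruence yields

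$$
\sum_\alpha A_{i,\alpha}\,G_\alpha E(w_\alpha)\equiv0\pmod{\lambda^J},\qquad0\le i<v,
$$

where $A_{0,\alpha}=1$ and $A_{i+1,\alpha}=\partial A_{i,\alpha}+\lambda(\partial w_\alpha)A_{i,\alpha}$. The polynomial $A_{i,\alpha}\in\mathbb K[\lambda]$ has degree at most $i$, and its coefficient of $\lambda^i$ is $(\partial w_\alpha)^i$.

The coefficient of $\lambda^{\binom v2}$ in $\Delta=\det(A_{i,\alpha})$ is therefore a nonzero Vandermonde determinant. In particular, $\Delta$ vanishes to order at most $\binom v2$ at $\lambda=0$. Cramer's rule gives $\Delta G_\alpha\equiv0\pmod{\lambda^J}$, so $\lambda^{J-\binom v2}$ divides each $G_\alpha$.

Since $s_\alpha\le s-v+1$, we have $\binom v2+\binom{s_\alpha}2\le\binom s2$. The induction hypothesis, applied to each $G_\alpha$, completes the proof. ∎

### C. Proof of Theorem 2

Let $\mathbf d_1,\dots,\mathbf d_P$ be the random points. Set

$$
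\Lambda=\frac n\theta,\qquad\Gamma=\frac{32}\epsilon,\qquad\Phi(s)=\Lambda\log_2s+\Gamma(s+2S).
$$

Then $\Phi$ is increasing and $P=\lceil\Phi(2S)\rceil$. Call a function with exactly $s$ nonzero coefficients, $1\le s\le2S$, *bad* if it vanishes at $\mathbf d_i$ for at least $\Phi(s)$ indices $i$. If the points are not $S$-determining, a bad function exists. Steps 1–4 describe a sparsest bad function, and Step 5 shows that one is unlikely to exist.

**Step 1: A sparsest bad function.** Let $g$ be bad with the least possible $s$. A character has no zeros, so $s\ge2$. After multiplying by a character, we may assume that the Fourier support $K$ of $g$ contains $\mathbf 0$. Put

$$
V=\mathrm{span}(K),\qquad r=\dim V,\qquad I=\{i:g[\mathbf d_i]=0\}.
$$

For $A\subseteq K$, let $g_A$ be the sum of the terms of $g$ with frequencies in $A$.

The functions with Fourier support in $K$ that vanish at all $\mathbf d_i$, $i\in I$, form a one-dimensional space. Otherwise we could cancel a coefficient and obtain a sparser bad function. Hence there is $I_0\subseteq I$ of size $s-1$ such that $K$ and $(\mathbf d_i)_{i\in I_0}$ determine $g$ up to a scalar.

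Let $I_1=I\setminus I_0$. For $i\in I_1$, let $h_i$ be the height of $\mathbf d_i$ as a zero of $g$, and put $\Sigma=\sum_{i\in I_1}h_i$. Since $|I|\ge\Phi(s)\ge2s$, we have $\Sigma\ge|I_1|\ge|I|/2\ge\Phi(2)/2$. Also $P\le\Phi(2)\log_2(2S)$, because $S\ge2$. Therefore

$$
\Sigma\ge\Gamma S,\qquad|I|\le2\Sigma,\qquad P\le2\Sigma\log_2q. \tag{4}
$$

For $i\in I_1$, choose a subspace $V_i$ of dimension $h_i$ such that $g$ vanishes on $\mathbf d_i+V_i^\perp$. Distinct cosets of $V_i$ give distinct characters of $V_i^\perp$, so this vanishing is equivalent to

$$
g_{K\cap(\mathbf k+V_i)}[\mathbf d_i]=0\qquad\text{for every }\mathbf k\in K. \tag{5}
$$

Replacing $V_i$ by $V_i\cap V$ does not change (5). By the minimality of $h_i$, we have $V_i\subseteq V$.

**Step 2: The subspaces $V_i$ connect the support.** For a subspace $U\subseteq V$, call the nonempty intersections of $K$ with cosets of $U$ its *blocks*. Let $\nu(U)$ be their number. Say that $i$ *merges* a block if another block lies in the same coset of $U+V_i$, and let $\mu_i(U)$ count the blocks that $i$ merges. We claim that for $U\ne V$,

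$$
\sum_{i\in I_1}\frac{\mu_i(U)}{\nu(U)}\ \ge\ \Lambda\log_2\nu(U)+\frac{\Gamma s}4. \tag{6}
$$

Here $\nu(U)\ge2$, since $K$ contains $\mathbf 0$ and spans $V$. If $i$ does not merge a block $A$, then $A$ is a union of sets $K\cap(\mathbf k+V_i)$, and (5) gives $g_A[\mathbf d_i]=0$. As $g_A$ is not bad, this happens for fewer than $\Phi(|A|)$ indices. The number of $i\in I_1$ that merge $A$ is thus at least

$$
\Phi(s)-s-\Phi(|A|)=\Lambda\log_2\frac s{|A|}+\Gamma(s-|A|)-s.
$$

Average this over the blocks, whose mean size is $s/\nu(U)\le s/2$. Jensen's inequality and $\Gamma\ge4$ give (6).

**Step 3: The support has small dimension.** Choose $U\subseteq V$ to maximize

$$
\sum_{i\in I_1}\dim(V_i\cap U)-\Lambda\dim U. \tag{7}
$$

Let $\overline V_i$ be the image of $V_i$ in $V/U$. For $U\subseteq W\subseteq V$, maximality gives

$$
\sum_i\dim\big(\overline V_i\cap(W/U)\big)=\sum_i\big(\dim(V_i\cap W)-\dim(V_i\cap U)\big)\le\Lambda\dim(W/U).
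$$

Let $X$ be uniform on the $\nu(U)$ points of the image of $K$ in $V/U$. Whenever its block is merged by $i$, the coset $X+\overline V_i$ contains at least two of these points. By Lemma 2 below, with entropy in bits,

$$
\sum_i\frac{\mu_i(U)}{\nu(U)}\le\sum_iH(X\mid X+\overline V_i)\le\Lambda\log_2\nu(U).
$$

This contradicts (6) unless $U=V$. Comparing the values of (7) at $V$ and at $\{\mathbf 0\}$ gives $\Sigma\ge\Lambda r$, that is,

$$
nr\le\theta\Sigma. \tag{8}
$$

**Step 4: The support has a short description.** Start from $U_0=\{\mathbf 0\}$ and write $\nu_t=\nu(U_t)$. While $U_t\ne V$, inequality (6) and $\sum_ih_i=\Sigma$ give an index $i$ with

$$
\frac{\mu_i(U_t)}{\nu_t}\ge\frac{\Gamma s}{4\Sigma}\,h_i>0.
$$

Set $U_{t+1}=U_t+V_i$. The number of blocks drops by at least $\mu_i(U_t)/2$, so

$$
\nu_t(\dim U_{t+1}-\dim U_t)\le\nu_th_i\le\frac{8\Sigma}{\Gamma s}(\nu_t-\nu_{t+1}). \tag{9}
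$$

The process ends at $V$, with a single block.

Build a spanning tree on $K$ along the way. At step $t$, add $\nu_t-\nu_{t+1}$ edges to connect the blocks that are joined, and give each of them weight $\dim U_{t+1}$. By summation by parts and (9), the total weight is

$$
\rho=\sum_t(\nu_t-1)(\dim U_{t+1}-\dim U_t)\le\frac{8\Sigma}\Gamma=\frac{\epsilon\Sigma}4. \tag{10}
$$

Choose an ordered basis of $V$ such that each $U_t$ is spanned by an initial segment. The difference along an edge of weight $w$ is then a combination of the first $w$ basis vectors.

Root the tree at $\mathbf 0$ and number its vertices so that parents precede children. Given $r$ and $\rho$, the set $K$ is specified by:

- the basis, in at most $q^{nr}$ ways;
- the list of positive edge weights, which also fixes $s$, in at most $2^\rho$ ways;
- the parents, in at most $(s-1)!\le q^{s-1}\le q^\rho$ ways;
- the coordinates of the edge differences, in at most $q^\rho$ ways.

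Both $r$ and $\rho$ lie in $[1,\Sigma]$, and $\Sigma^2\le2^\Sigma$ by (4). By (8) and (10), $K$ belongs to a family of at most

$$
4^\Sigma q^{(\theta+\epsilon/2)\Sigma} \tag{11}
$$

sets. This family depends on $\Sigma$, but not on the random points.

**Step 5: The union bound.** Fix $\Sigma$ satisfying (4). With $x=1/\log_2q$, the number of choices for $I$ is at most

$$
\sum_{i\le2\Sigma}\binom Pi\le x^{-2\Sigma}(1+x)^P\le(e\log_2q)^{2\Sigma}.
$$

There are at most $4^\Sigma$ choices for $I_0\subseteq I$, and at most $2^\Sigma$ choices for positive integers $(h_i)_{i\in I_1}$ with sum $\Sigma$.

Fix these data and $K$, and condition on $(\mathbf d_i)_{i\in I_0}$. The data can arise only if these points determine $g$ up to a scalar. The other points remain independent and uniform. Since $\binom s2\le2S^2\le q-2$, Theorem 1 gives

$$
\Pr\big(\mathbf d_i\in Z_{h_i}(g)\text{ for all }i\in I_1\big)\le\Big(\frac{2S^2}q\Big)^\Sigma=\big(2q^{-\theta-\epsilon}\big)^\Sigma.
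$$

Multiplying by (11) and the numbers of choices above, the contribution of $\Sigma$ is at most

$$
\big(64e^2(\log_2q)^2q^{-\epsilon/2}\big)^\Sigma\le\big(\tfrac12q^{-\epsilon/4}\big)^\Sigma,
$$

by Assumption 1. The sum over $\Sigma\ge\Gamma S$ is at most $q^{-\epsilon\Gamma S/4}=q^{-8S}$. ∎

The next lemma is the discrete entropic Brascamp–Lieb inequality [18], [19]. We include a proof for completeness.

**Lemma 2.** *Let $V_1,\dots,V_m$ be subspaces of a finite vector space $V$. Suppose that $\sum_i\dim(V_i\cap W)\le\Lambda\dim W$ for every subspace $W\subseteq V$. Then every random variable $X$ in $V$ satisfies*

$$
\sum_iH(X\mid X+V_i)\le\Lambda H(X).
$$

*Proof.* Put $\mathcal H(W)=H(X\mid X+W)$. This function is nondecreasing, with $\mathcal H(\{\mathbf 0\})=0$ and $\mathcal H(V)=H(X)$. The cosets $X+W$ and $X+W'$ together determine $X+(W\cap W')$, and each determines $X+W+W'$. Submodularity of entropy therefore gives

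$$
\mathcal H(W)+\mathcal H(W')\le\mathcal H(W\cap W')+\mathcal H(W+W').
$$

Build a chain $\{\mathbf 0\}=W_0\subsetneq\dots\subsetneq W_l=V$, choosing each $W_j$ to maximize

$$
\sigma_j=\frac{\mathcal H(W_j)-\mathcal H(W_{j-1})}{\dim W_j-\dim W_{j-1}}.
$$

Since $W_{j+1}$ was a candidate at step $j$, we have $\sigma_1\ge\dots\ge\sigma_l\ge\sigma_{l+1}:=0$. For any subspace $D$,

$$
\begin{aligned}
\mathcal H(D\cap W_j)-\mathcal H(D\cap W_{j-1})&\le\mathcal H\big((D\cap W_j)+W_{j-1}\big)-\mathcal H(W_{j-1})\\
&\le\sigma_j\big(\dim(D\cap W_j)-\dim(D\cap W_{j-1})\big).
\end{aligned}
$$

Summing over $j$ gives $\mathcal H(D)\le\sum_j(\sigma_j-\sigma_{j+1})\dim(D\cap W_j)$, with equality for $D=V$. Now sum over $D=V_i$ and apply the hypothesis to each $W_j$. ∎

### D. Proof of Theorem 3

For large $q$ we have $s_0\le q^{1/2-\epsilon/2}$. Corollary 1 gives $|\mathcal D_0|=O(S/q^a+n\log q)$, so group $0$ uses $O(S+nq^a\log q)$ samples. Each value of $b_c\in\{0,\dots,a\}$ occurs for at most $\log_2q+1$ groups. The other groups therefore use $O(nq^a\log q)$ samples in total. All queries are chosen in advance.

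Let $R_c$ be the number of nonzero coefficients of $F-\widehat F$ after group $c$. A bin with at most $s_c$ residual frequencies is removed exactly. A bin with $w>s_c$ residual frequencies leaves at most $w+s_c\le2w$ of them, counting any false terms that it creates. Thus $R_c$ is at most twice the number of residual frequencies in overloaded bins.

Put $r_c=q^a4^{-c}/400$. We show that $R_c\le r_c$ for all $c$ with probability at least $9/10$. Since $r_C<1$, this proves the theorem.

Two distinct frequencies share a bin of group $c$ with probability $1/B_c$. Let $R\le S$ be the size of the support of $F$, let $w_{\mathbf j}$ be the loads in group $0$, and put $\bar w=R/q^a$. Then

$$
\mathbb E\sum_{\mathbf j}(w_{\mathbf j}-\bar w)^2=R+\frac{R(R-1)}{q^a}-\frac{R^2}{q^a}\le S.
$$

We have $s_0\ge2\bar w$, so $w_{\mathbf j}>s_0$ implies $(w_{\mathbf j}-\bar w)^2\ge s_0w_{\mathbf j}/4$. Hence $\mathbb ER_0\le8S/s_0$, and Markov's inequality gives $\Pr(R_0>r_0)\le8/400$.

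For $c\ge1$, the matrix $\mathbf M_c$ is independent of the current residual. Counting colliding pairs gives $\mathbb E[R_c\mid R_{c-1}]\le2R_{c-1}^2/B_c$. Since $B_c\ge q^a2^{-c}$,

$$
\Pr(R_c>r_c\mid R_{c-1}\le r_{c-1})\le\frac{2r_{c-1}^2}{B_cr_c}\le\frac{32}{400}\,2^{-c}.
$$

The total failure probability is at most $(8+32)/400=1/10$. ∎

## References

[1] Y. E. Erginbas, J. S. Kang, A. Aghazadeh, and K. Ramchandran, "Efficiently computing sparse Fourier transforms of $q$-ary functions," in *Proc. IEEE ISIT*, 2023. arXiv:2301.06200.

[2] T. Tao, "An uncertainty principle for cyclic groups of prime order," *Math. Res. Lett.*, vol. 12, 2005.

[3] R. Scheibler, S. Haghighatshoar, and M. Vetterli, "A fast Hadamard transform for signals with sublinear sparsity in the transform domain," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] X. Li, J. K. Bradley, S. Pawar, and K. Ramchandran, "SPRIGHT: A fast and robust framework for sparse Walsh-Hadamard transform," arXiv:1508.06336, 2015.

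[5] D. Tsui, K. Talreja, and A. Aghazadeh, "Efficient algorithm for sparse Fourier transform of generalized $q$-ary functions," arXiv:2501.12365, 2025.

[6] A. Amrollahi, A. Zandieh, M. Kapralov, and A. Krause, "Efficiently learning Fourier sparse set functions," in *Proc. NeurIPS*, 2019.

[7] M. Cheraghchi and J. Lyu, "A nonadaptive sparse Fourier transform in every dimension," arXiv:2611.25334, 2026.

[8] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM SODA*, 2016.

[9] L. Morotti, "Explicit universal sampling sets in finite vector spaces," arXiv:1507.06849, 2015.

[10] M. Ben-Or and P. Tiwari, "A deterministic algorithm for sparse multivariate polynomial interpolation," in *Proc. ACM STOC*, 1988.

[11] A. Cuyt and W.-s. Lee, "Multivariate exponential analysis from the minimal number of samples," *Adv. Comput. Math.*, vol. 44, 2018.

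[12] R. Meshulam, "An uncertainty inequality for finite abelian groups," *European J. Combin.*, vol. 27, 2006.

[13] A. Biró and V. F. Lev, "Uncertainty in finite planes," arXiv:1808.07424, 2018.

[14] D. Li, "Sharp total-support uncertainty for the standard complete set of mutually unbiased bases," arXiv:2609.16030, 2026.

[15] J.-H. Evertse, "The number of solutions of linear equations in roots of unity," *Acta Arith.*, vol. 89, 1999.

[16] P. E. Frenkel, "Simple proof of Chebotarev's theorem on roots of unity," arXiv:math/0312398, 2003.

[17] W. D. Brownawell and D. W. Masser, "Vanishing sums in function fields," *Math. Proc. Cambridge Philos. Soc.*, vol. 100, 1986.

[18] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, "Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1," arXiv:1308.0068, 2013.

[19] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp-Lieb inequalities," in *Proc. ACM STOC*, 2026. arXiv:2510.13775.

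[20] M. Clausen, A. Dress, J. Grabmeier, and M. Karpinski, "On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields," *Theoret. Comput. Sci.*, vol. 84, 1991.

[21] I. Haviv and O. Regev, "The list-decoding size of Fourier-sparse Boolean functions," *ACM Trans. Comput. Theory*, vol. 8, 2016.

[22] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

[23] S. Lang, *Algebra*, 3rd ed. Springer, 2002.
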